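# Energy Lost at Infinite Depth: A Counterexample to Mallat's Convergence Conjecture for Scattering Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scattering transform is a convolutional network of infinite depth with wavelet filters and the modulus as activation. Mallat conjectured in 2012 that every integrable signal satisfies a condition under which the normalized outputs converge strongly, as the pooling window grows, to a translation-invariant limit with the same norm as the signal. We show that this conjecture is false. For every $k$ we construct a smooth analytic wavelet on $\mathbb R$ that decays like $|x|^{-k}$ together with all its derivatives and satisfies Mallat's Littlewood–Paley, non-vanishing and admissibility assumptions. For an open dense set of signals, the conjectured condition fails, the outputs do not converge strongly, and the limit transform loses energy. The reason is that the scattering of the Dirac mass decays faster than exponentially along a set of paths on which these signals retain positive energy.

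## 1. Introduction

Scattering networks [1] are among the few deep convolutional architectures with a detailed mathematical theory, and they provide effective features for images and sounds [2, 3]. Each layer applies a wavelet transform and a modulus, and the outputs are averaged over a window of size $2^J$. Exact translation invariance is reached only as $J\to\infty$.

For a fixed window, the propagation of energy is well understood. Mallat [1] proved that admissible wavelets preserve the norm. Waldspurger [4] and Wiatowski et al. [5] obtained rates of decay with depth, and Führ and Getter [6] showed that the decay can be arbitrarily slow on $L^2$. Getter [7] recently removed the admissibility assumption from the norm preservation theorem.

The limit $J\to\infty$ is more delicate, because the energy moves to longer and longer paths. Mallat defined the limit as a function on a space of infinite paths, equipped with a measure built from the scattering of the Dirac mass. He gave a sufficient condition for strong convergence and norm preservation, and conjectured that it holds for every integrable signal [1, Conjecture 3.8]. Chua et al. [9] studied nonwindowed transforms defined by norms along finite paths, which avoid this limit. Getter and Trapasso [8] examined the other clause of the same conjecture, concerning continuity in the path variable, and noted that they do not address the convergence clause.

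In this paper we settle the convergence clause in the negative. Our contributions are as follows.

- **A counterexample under the full hypotheses.** We construct wavelets with any prescribed order of polynomial decay for which the conjectured condition fails on an open dense subset of $L^2(\mathbb R)$. This subset contains smooth compactly supported signals.
- **Failure of the conclusion.** For the same signals there is no strong convergence, and the limit transform has strictly smaller norm than the input. Hence no weaker sufficient condition can repair the statement.
- **Super-exponential decay along typical paths.** We show that tiny low-frequency components of a wavelet can keep the propagated Dirac mass much smoother than the scale of the current filter, at every depth. This holds even though the Fourier transform of the wavelet is positive almost everywhere on $(0,\infty)$.

Section 2 states the conjecture and reduces its failure to finding a certain set of paths. Section 3 prepares a family of admissible wavelets. Section 4 selects one of them by a fixed point argument, and Section 5 proves the main result, Theorem 2. Section 6 discusses its scope.

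## 2. Notations and Preliminaries

We write $\hat g(\omega)=\int g(x)e^{-i\omega x}dx$ and denote the inverse transform by $\check g$. We set $D_\lambda g(x)=\lambda g(\lambda x)$ and $\psi_\lambda=D_\lambda\psi$. Signals are real valued.

### 2.1. Scattering Networks

We call $\psi$ a *Mallat wavelet* if it satisfies the following assumptions from [1].

**(W1)** $\hat\psi$ is real, vanishes on $(-\infty,0]$, and $\sum_{j\in\mathbb Z}\hat\psi(2^j\omega)^2=2$ for $\omega>0$. The low-pass filter $\phi$ is given by $\hat\phi\ge0$ and $\hat\phi(\omega)^2=\frac12\sum_{j\ge0}\hat\psi(2^j|\omega|)^2$ for $\omega\ne0$.

**(W2)** The functions $\psi$, $\phi$ and their first two derivatives are $O((1+|x|)^{-3})$.

**(W3)** $\hat\psi\neq0$ almost everywhere on $(0,\infty)$.

**(W4)** There are $\omega_0\in\mathbb R$ and $\rho\ge0$, with $\hat\rho(0)=1$ and $|\hat\rho(\omega)|\le\hat\phi(2\omega)$, such that
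$$\Psi(\omega)=|\hat\rho(\omega-\omega_0)|^2-\sum_{k\ge1}k\big(1-|\hat\rho(2^{-k}(\omega-\omega_0))|^2\big)$$
satisfies $\inf_{1\le\omega\le2}\sum_j\Psi(2^j\omega)\hat\psi(2^j\omega)^2>0$.

Let $\Lambda=2^{\mathbb Z}$ and $U[\lambda]f=|f*\psi_\lambda|$. For a path $p=(\lambda_1,\dots,\lambda_n)\in\Lambda^n$, put $U[p]=U[\lambda_n]\cdots U[\lambda_1]$. By (W1),
$$\sum_\lambda\|U[\lambda]u\|_2^2=\|u\|_2^2,\qquad \sum_\lambda\|U[\lambda]u-U[\lambda]v\|_2^2\le\|u-v\|_2^2. \tag{1}$$

Let $\mathcal P_J$ be the set of finite paths whose entries all exceed $2^{-J}$. The windowed outputs are $S_J[p]f=U[p]f*D_{2^{-J}}\phi$. By [1, Theorem 2.6], a Mallat wavelet satisfies
$$\sum_{p\in\mathcal P_J}\|S_J[p]f\|_2^2=\|f\|_2^2,\qquad f\in L^2. \tag{2}$$
The Dirac mass $\delta$ is also a valid input, with $U[\lambda]\delta=|\psi_\lambda|$. By (W3), no $U[p]\delta$ or $S_J[p]\delta$ is zero.

### 2.2. Path Measures and the Convergence Conjecture

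Give $\Lambda^{\mathbb N}$ the product of the discrete topologies, and let $C(p)$ be the set of infinite paths that begin with $p$. By (1) and Kolmogorov's theorem, there is a measure $\mu_f$ with $\mu_f(C(p))=\|U[p]f\|_2^2$. The *Dirac scattering measure* is the $\sigma$-finite measure $\mu=\mu_\delta$. The path space of [1] also contains the finite paths, which form a null set and which we omit.

For $p\in\mathcal P_J$, the sets $C_J(p)=\bigcup_{\lambda\le2^{-J}}C(p,\lambda)$ are pairwise disjoint, and $\mu_f(C_J(p))=\|S_J[p]f\|_2^2$. Mallat's normalized transform and its limit are
$$\overline S_Jf=\sum_{p\in\mathcal P_J}\frac{\|S_J[p]f\|_2}{\|S_J[p]\delta\|_2}\,\mathbf 1_{C_J(p)},\qquad \overline Sf=\liminf_{J\to\infty}\overline S_Jf .$$

**Conjecture** ([1, Conjecture 3.8 and (3.15)]). *For every $f\in L^1\cap L^2$ there are sets $\Omega_J\subset\mathcal P_J$ such that, as $J\to\infty$,*
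$$\sum_{p\in\Omega_J}\|S_J[p]f\|_2^2\to\|f\|_2^2,\qquad \sup_{p\in\Omega_J}\left\|\frac{S_J[p]f}{\|S_J[p]f\|_2}-\frac{S_J[p]\delta}{\|S_J[p]\delta\|_2}\right\|_2\to0. \tag{3}$$

Mallat proved that (3) implies $\overline S_Jf\to\overline Sf$ in $L^2(\mu)$ and $\|\overline Sf\|_{L^2(\mu)}=\|f\|_2$.

A closed set $E\subset\Lambda^{\mathbb N}$ is the decreasing intersection of the sets $E_n$, where $E_n$ is the union of the cylinders of length $n$ that meet $E$. Iterating (1) and letting $n\to\infty$ gives
$$|\mu_u(E)^{1/2}-\mu_v(E)^{1/2}|\le\|u-v\|_2 . \tag{4}$$

**Lemma 1.** *Let $\psi$ be a Mallat wavelet and $f\in L^2$. Suppose that $E$ is compact and $\mu(E)=0<\mu_f(E)$. Then (3) fails, $\overline S_Jf$ does not converge in $L^2(\mu)$, and $\|\overline Sf\|_{L^2(\mu)}^2\le\|f\|_2^2-\mu_f(E)$.*

*Proof.* The set $E_n$ is a finite union of cylinders. Thus, for large $J$, each $C_J(p)$ is contained in $E_n$ or disjoint from it, and
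$$\int_{E_n^c}(\overline S_Jf)^2d\mu\le\mu_f(E_n^c)\le\|f\|_2^2-\mu_f(E).$$
Let $J\to\infty$ and then $n\to\infty$. Fatou's lemma gives the bound on $\overline Sf$. Any strong limit of $\overline S_Jf$ would obey the same bound, whereas $\|\overline S_Jf\|_{L^2(\mu)}=\|f\|_2$ by (2). So there is no strong limit.

Next, fix $p\in\mathcal P_J$ and $c\ge0$. Apply (4) to $U[p,\lambda]f$, $cU[p,\lambda]\delta$ and the set of continuations of $(p,\lambda)$ in $E$. Since $\mu(E)=0$,
$$\mu_f(E\cap C_J(p))\le\sum_{\lambda\le2^{-J}}\|(U[p]f-cU[p]\delta)*\psi_\lambda\|_2^2=\|S_J[p]f-cS_J[p]\delta\|_2^2 .$$
Take $c=\|S_J[p]f\|_2/\|S_J[p]\delta\|_2$ and sum over $p\in\Omega_J$. If $\epsilon_J$ is the supremum in (3), then
$$\mu_f(E)\le\epsilon_J^2\|f\|_2^2+\|f\|_2^2-\sum_{p\in\Omega_J}\|S_J[p]f\|_2^2 .$$
Hence (3) would force $\mu_f(E)=0$. ∎

### 2.3. A Weighted Convolution Algebra

Fix an integer $N\ge3$ and put $\langle x\rangle=(1+x^2)^{1/2}$. Let $\mathcal A$ be the space of continuous functions with finite norm $\|u\|_*=\sup_x\langle x\rangle^{2N}|u(x)|$. For a constant $C_0$,
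$$\|u\|_1\le C_0\|u\|_*,\quad \|u*v\|_*\le C_0\|u\|_*\|v\|_*,\quad \|D_\lambda u\|_*\le\max(\lambda,\lambda^{-1})^{2N}\|u\|_* . \tag{5}$$
For a Schwartz function $g$ and $\lambda\ge1$, splitting the convolution integral at $|y|=\langle x\rangle/2$ gives
$$\|D_\lambda u*g-\hat u(0)g\|_*\le C_g\lambda^{-1}\|u\|_* . \tag{6}$$

We fix four auxiliary functions.

- $\beta$ is smooth and even, with $0\le\beta\le1$, $\beta=1$ on $[-1,1]$, and support in $[-2,2]$.
- $\zeta$ is smooth, equals $1$ on $[1,4]$, and has support in $[1/2,8]$.
- $\theta$ is even and satisfies $\theta\asymp\langle x\rangle^{-2N}$, $\hat\theta\ge0$ and $\operatorname{supp}\hat\theta\subset[-1,1]$. One may take $\theta=\langle\cdot\rangle^{-2N}*(D_{1/4}\check\beta)^2$.
- $H$ is smooth, positive on $(0,1)\cup(4,\infty)$, and zero elsewhere. It equals $e^{-1/\omega}$ for small $\omega>0$ and $e^{-\omega}$ for large $\omega$.

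Put $H_L(\omega)=H(\omega)\big[1-\beta(2^{1-L}\omega)(1-\beta(2^L\omega))\big]$ for $L\ge4$. Estimating $2N$ derivatives in $L^1$ gives
$$\operatorname{supp}(H-H_L)\subset[2^{-L},2^L],\qquad \|\check H_L\|_*\le C\exp(-2^{L-2}). \tag{7}$$

## 3. A family of admissible wavelets

This section constructs a family of Mallat wavelets whose low frequencies can be modified freely by small amounts.

Let $\nu$ be smooth, with $\nu=0$ on $(-\infty,1]$, $\nu=\pi/2$ on $[2,\infty)$, and $0<\nu<\pi/2$ in between. Define the Meyer-type profile $\chi(\omega)=\sqrt2\sin\nu(\omega)\cos\nu(\omega/2)$. It is positive exactly on $(1,4)$ and satisfies $\sum_j\chi(2^j\omega)^2=2$ for $\omega>0$.

For a real function $G$ that vanishes on $(-\infty,0]\cup[1,4]$, set
$$|||G|||=\|\check G\|_*+\sum_{j\in\mathbb Z}2^{|j|}\big\|(\zeta\,G(2^j\cdot))^\vee\big\|_*,\qquad R_G(\omega)=\frac12\sum_{j\in\mathbb Z}G(2^j\omega)^2 .$$
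By (5), for every $\omega>0$,
$$\sum_{t\in2^{\mathbb Z}\omega}(t^2+t^{-2})\,G(t)^2\le C|||G|||^2 . \tag{8}$$
When $|||G|||$ is small, define $\psi^G$ by
$$\widehat{\psi^G}=\chi\sqrt{1-R_G}+G .$$
Since $\chi G=0$ and $R_G(2\omega)=R_G(\omega)$, this function satisfies (W1). We may replace $R_G$ by $\zeta^2R_G$ in the definition and expand the square root as a binomial series in $\mathcal A$. This shows that $G\mapsto\psi^G\in\mathcal A$ is continuous and that
$$\|\psi^G-\check\chi-\check G\|_*\le C|||G|||^2 . \tag{9}$$

**Lemma 2.** *The function $\nu$ can be chosen so that $\psi^G$ satisfies (W4) whenever $|||G|||$ is small enough.*

*Proof.* Let $M$ be the normalized cubic B-spline. It equals $1-\frac32t^2+\frac34|t|^3$ for $|t|\le1$ and $\frac14(2-|t|)_+^3$ for $|t|\ge1$, and its inverse Fourier transform is nonnegative. Take $\hat\rho(\omega)=M(\gamma\omega)$ and $\omega_0=3/2$. From $1-M(t)^2\le3t^2$ and $\sum_k k4^{-k}=4/9$ we get
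$$\Psi(\omega)\ge Q_\gamma(\omega):=M\big(\gamma(\omega-\tfrac32)\big)^2-\tfrac43\gamma^2(\omega-\tfrac32)^2 .$$
On $[1,2]$ we have $Q_1\ge(23/32)^2-1/3>1/6$, and therefore
$$(1-M(\omega)^2)Q_1(\omega)+M(\omega)^2Q_1(2\omega)\ge\tfrac{5}{32}-\tfrac1{12}(2-\omega)^6(2\omega-\tfrac32)^2\ge\tfrac5{32}-\tfrac1{12}>0 .$$
By continuity, there are $\gamma>1$ and a small $\epsilon>0$ such that $Q_\gamma>0$ on $[1,2+2\epsilon]$ and
$$(1-y)Q_\gamma(\omega)+yQ_\gamma(2\omega)>0\quad\text{if }\omega\in[1,2]\text{ and }|y-M(\gamma\omega)^2|\le\epsilon .$$
Choose $\nu$ with $\cos^2\nu>\hat\rho^2$ on $[1,2)$ and $\cos^2\nu\le\hat\rho^2+\epsilon$ on $[1+\epsilon,2]$. This is possible because $\hat\rho$ vanishes near $2$. Then $\sum_jQ_\gamma(2^j\omega)\chi(2^j\omega)^2$ has a positive minimum on $[1,2]$. By (8), the same holds with $\widehat{\psi^G}$ in place of $\chi$ for small $|||G|||$.

It remains to compare $\hat\rho$ with $\hat\phi(2\cdot)$. For $0<\omega\le1$, (8) gives
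$$\hat\phi(2\omega)^2\ge1-C|||G|||^2\omega^2\ge1-\tfrac34\omega^2\ge\hat\rho(\omega)^2 .$$
On $[1,2/\gamma]$ we have $\hat\phi(2\omega)^2\ge(1-R_G(\omega))\cos^2\nu(\omega)\ge\hat\rho(\omega)^2$ for small $|||G|||$. Beyond $2/\gamma$, $\hat\rho$ vanishes. ∎

We fix this $\nu$. The next lemma shows that each layer contracts the Dirichlet energy. It uses the demodulation argument of [1, 4, 5].

**Lemma 3.** *Let $\psi=\psi^G$ with $|||G|||$ small enough. For real $u$ with $u,u'\in L^2$,*
$$\sum_\lambda\|(U[\lambda]u)'\|_2^2\le\tfrac34\|u'\|_2^2,$$
$$\sum_\lambda\lambda^2\|U[\lambda]u\|_2^2\le C\|u'\|_2^2,\qquad \sum_\lambda\lambda^{-2}\|(U[\lambda]u)'\|_2^2\le C\|u\|_2^2 .$$

*Proof.* We have $|(U[\lambda]u)'|\le|(e^{-i\lambda x}(u*\psi_\lambda))'|$ almost everywhere. By Plancherel's theorem and the evenness of $|\hat u|$, it suffices for the first inequality that
$$\frac12\sum_{t\in2^{\mathbb Z}\omega}(1-t^{-1})^2\hat\psi(t)^2\le\frac9{16}+C|||G|||^2\le\frac34 .$$
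This follows from (8) and $\operatorname{supp}\chi=[1,4]$. The other two inequalities follow in the same way from $\sum_{t\in2^{\mathbb Z}\omega}(t^2+t^{-2})\hat\psi(t)^2\le C$. ∎

**Lemma 4.** *There are $G_0\ge0$ and $\tau,\epsilon_1,c,C>0$ with the following property. Let $G_1\ge0$ be supported in $[0,1/2]$ with $|||G_1|||\le\epsilon_1$, and let $\psi=\psi^{G_0+G_1}$. Then:*

*(i) $\hat\psi-\tau H-G_1$ is supported in $[1,10]$.*

*(ii) $c\langle x\rangle^{-2N}\le|\psi(x)|\le C\langle x\rangle^{-2N}$ and $\|\psi\|_1\ge1$.*

*(iii) $\psi$ is a Mallat wavelet to which Lemma 3 applies, and all derivatives of $\psi$ and $\phi$ are $O(\langle x\rangle^{2-2N})$.*

*Proof.* Start with $G(\omega)=\epsilon\hat\theta(\omega-6)$, where $\epsilon$ is small. By (9), $|\psi^G-\check\chi|\ge\epsilon\theta/2$. Since $\check\chi$ is a Schwartz function, there is $X\ge1$ with $|\psi^G|\ge\epsilon\theta/4$ for $|x|\ge X$. The entire function $\psi^G$ has finitely many zeros in $[-X,X]$, and $\psi^G(0)>0$.

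To remove these zeros, put $\kappa(\omega)=\beta(2X\omega)$ and add $(s+t(\omega-9))\kappa(\omega-9)$ to $G$. The supports are disjoint, so $R_G$ changes by a quadratic form in $(s,t)$. The differential of the wavelet at $x$ with respect to $(s,t)$, taken at $(0,0)$, is therefore
$$(s,t)\mapsto e^{9ix}\big(s\check\kappa(x)-it\check\kappa'(x)\big).$$
For $0<|x|\le X$, both $\check\kappa(x)$ and $\check\kappa'(x)$ are real and nonzero, so this map from $\mathbb R^2$ to $\mathbb C$ is invertible. By the implicit function theorem, the small pairs $(s,t)$ that leave a zero in $[-X,X]$ lie on finitely many smooth curves. Choose a small pair off these curves with $s>|t|$. The resulting wavelet has modulus at least $c\langle x\rangle^{-2N}$.

Add $\tau H$ to obtain $G_0$. For small $\tau$ and $\epsilon_1$, continuity in $\mathcal A$ preserves the lower bound, and Lemmas 2 and 3 apply. Also $\|\psi\|_1\ge\hat\psi(2)\ge1$. This proves (i) and (ii). Since $\hat\psi>0$ on $(0,\infty)\setminus\{1,4\}$, (W3) holds.

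Finally, $\hat\psi\in C^{2N-2}(\mathbb R)$ by (ii), and $\hat\psi=\tau e^{-\omega}$ for large $\omega$. The function
$$\hat\phi(\omega)^2=1-\frac12\sum_{j<0}\big(\hat\psi(2^j\omega)^2+\hat\psi(-2^j\omega)^2\big)$$
is positive and of class $C^{2N-2}$. For large $|\omega|$ it equals $\frac{\tau^2}2\sum_{j\ge0}e^{-2^{j+1}|\omega|}$. Hence $\hat\psi$ and $\hat\phi$ have $2N-2$ continuous, exponentially decaying derivatives. This gives the stated decay, and with it (W2). ∎

**Lemma 5.** *Uniformly over the wavelets of Lemma 4, and for all $\Omega\ge1$,*
$$\big\||\psi|-|\psi|*D_\Omega\check\beta\big\|_*\le Ce^{-c\Omega}.$$

*Proof.* The function $\psi-\tau\check H$ equals its convolution with the entire function $D_{10}\check\beta$. The functions $H(\omega)e^{-y\omega}$, $|y|\le1/2$, form a bounded set of Schwartz functions. So $\psi$ extends holomorphically, with $|\psi(x+iy)|\le C\langle x\rangle^{-2N}$ for $|y|\le1/2$.

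By Cauchy's estimate and Lemma 4(ii), $\psi$ has no zero in a fixed strip $|y|\le2y_0$. A square root of $\psi(z)\overline{\psi(\bar z)}$ then extends $v=|\psi|$ to this strip, with $\|v(\cdot\pm iy_0)\|_*\le C$.

The positive-frequency part of $v-v*D_\Omega\check\beta$ is $v(\cdot-iy_0)*g$, where
$$\hat g(\omega)=\mathbf 1_{\omega>0}\,(1-\beta(\omega/\Omega))\,e^{-y_0\omega}.$$
Here $\|g\|_*\le Ce^{-y_0\Omega}$, so (5) gives the claim for this part. The negative frequencies are treated symmetrically. ∎

By (6), we can now fix $\lambda'\in\Lambda$ so large that every wavelet of Lemma 4 satisfies
$$C_0\big\||\psi_{\lambda'}|*D_2\check\beta-\|\psi\|_1D_2\check\beta\big\|_*\le\tfrac12 . \tag{10}$$

## 4. Decay of the Dirac scattering along descending paths

We choose $G_1$ as a sum of narrow bumps, one for each node of a tree of paths. The bump of a node turns the output of its parent into a wide positive profile. The spectrum of this profile covers the bumps of the children and avoids every other significant part of the filter. Positivity makes the modulus nearly linear on the remaining error.

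Let $m_0$ be a sufficiently large integer. From now on, $C$ and $c$ depend only on $N$ and the objects fixed above. In particular, they do not depend on $m_0$ or $G_1$.

### 4.1. Paths, Bands and Profiles

We index the entries of a path from $m_0-1$ onward. Put $\ell_i=\lceil i^{1/10}\rceil$. For $m\ge m_0$, let $\Gamma_m$ consist of the paths $(\lambda_{m_0-1},\dots,\lambda_m)$ with $\lambda_{m_0-1}=\lambda'$, $\lambda_{m_0}=2^{m_0^{12}}$, and
$$2^{-i^2}\le\lambda_i\le2^{i^2},\qquad \lambda_{i+\ell_i}<\lambda_i, \tag{11}$$
for all $i>m_0$ for which the entries are defined. Then $|\Gamma_m|\le\prod_{i\le m}(2i^2+1)\le2^{m^2/4}$.

The only element of $\Gamma_{m_0}$ is the root $o$. For $p\in\Gamma_m$, we call $m$ its generation, write $\lambda_p$ for its last entry, and write $p^-$ for the path without that entry. Let $E$ be the compact set of infinite paths that begin with $o$ and satisfy (11) for all $i>m_0$.

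Define
$$\eta_m=2^{-m^6},\quad b_m=2^{-3m^2}\eta_m,\quad K_m=2^{2m^{12}},\quad a_m=2^{-m^{13}},\quad B_m=[0.9\eta_m,1.5\eta_m].$$
For $m>m_0$, choose points $\eta_p\in[1.2\eta_m,1.4\eta_m]$, $p\in\Gamma_m$, at mutual distances at least $2^{-m^2}\eta_m$. For the root, put $\eta_o=\eta_{m_0^2}$. For $p\in\Gamma_m$, set
$$\xi_p=\lambda_p\eta_p,\qquad I_p=\lambda_p^{-1}[\xi_p-b_m,\xi_p+b_m],\qquad I_p^+=\lambda_p^{-1}[\xi_p-2b_m,\xi_p+2b_m].$$
Note that $\xi_o=1$. The following facts are immediate for large $m_0$.

**(F1)** The intervals $I_p^+$ are pairwise disjoint. We have $I_o^+\subset B_{m_0^2}$, and $I_p^+\subset B_m$ for $p\in\Gamma_m$ with $m>m_0$.

**(F2)** If $m>m_0$ and $1\le|j|\le2m^2$, then $2^jB_m$ meets no band $B_l$.

**(F3)** For $m\ge m_0$, we have $\sum_{i>m}\max_{q\in\Gamma_i}\xi_q\le\sum_{i>m}2^{i^2+1}\eta_i\le b_m/100$.

The profile $V_p$ of $p\in\Gamma_m$ is defined by
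$$\hat V_p(\omega)=K_m\hat\theta(K_m\omega)+\sum_{q\in\Gamma_{m+1}:\,q^-=p}\beta\Big(\frac{|\omega|-\xi_q}{b_{m+1}}\Big). \tag{12}$$
The inverse transform of the sum is bounded in modulus by $Cm^2b_{m+1}\langle b_{m+1}x\rangle^{-2N}$. Since $b_{m+1}\ge1/K_m$, this is at most $\frac12\theta(x/K_m)$. Hence $V_p$ is even and
$$V_p(x)\ge c\langle x\rangle^{-2N},\qquad \|V_p\|_*\le CK_m^{2N}. \tag{13}$$
Moreover, $\hat V_p$ is nonnegative, is supported in $[-b_m,b_m]$, and equals $1$ on $\lambda_qI_q$ for every child $q$ of $p$.

For $p\in\Gamma_m$, let
$$\mathcal K_p=\{g\in\mathcal A:\ \|g\|_*\le2^{-m^{13}/2},\ \hat g\ge0,\ \operatorname{supp}\hat g\subset I_p\},$$
and put $\mathcal K=\prod_p\mathcal K_p$. For $F=(F_p)\in\mathcal K$ and $l\ge m_0$,
$$\sum_{m\ge l}\sum_{p\in\Gamma_m}\|F_p\|_*\le2^{-l^{13}/3}. \tag{14}$$
Only boundedly many $j$ contribute to $|||\hat F_p|||$, and they satisfy $|j|\le2m^{12}$. So (5) gives $|||\hat F_p|||\le2^{Cm^{12}}\|F_p\|_*$. For large $m_0$, the function $G_1=\sum_p\hat F_p$ therefore satisfies the hypotheses of Lemma 4. In this way each $F\in\mathcal K$ determines a Mallat wavelet $\psi=\psi^{G_0+G_1}$.

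### 4.2. Stability of the Profiles

Fix $F\in\mathcal K$. We study a modified cascade, in which the contribution of the bump $F_p$ at the node $p$ is replaced by its intended value. Put $v_{o^-}=|\psi_{\lambda'}|$ and, for $p\in\Gamma_m$,
$$r_p=a_m^{-1}\,v_{p^-}*D_{\lambda_p}(\psi-F_p),\qquad v_p=|e^{i\xi_px}V_p+r_p|,\qquad d_p=v_p-V_p . \tag{15}$$
All the filters have real Fourier transforms, so every $v_p$ is even and $\hat v_p$ is real. Two lemmas prepare the estimate of $d_p$. The first bounds the error created at a single node.

**Lemma 6.** *We have $\|r_o\|_*\le2^{-m_0^{15}}$. For $p\in\Gamma_m$ with $m>m_0$,*
$$\|a_m^{-1}V_{p^-}*D_{\lambda_p}(\psi-F_p)\|_*\le2^{-m^{15}}.$$

*Proof.* Let $m>m_0$ and $L=\lceil m^{1/3}\rceil$. By (12), the part of the support of $\hat V_{p^-}(\lambda_p\cdot)$ in $[0,\infty)$ is contained in the union of:

- the interval $[0,2^{m^2}/K_{m-1}]$, which lies below every $B_l$ with $l\le(m-1)^2$, including $B_{m_0^2}$;
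- the interval $I_p^+$, which meets no $I_q$ with $q\neq p$;
- the intervals $(\lambda_q/\lambda_p)I_q^+$ for the siblings $q\ne p$, which meet no band by (F2).

All these sets lie below $2^{-L}$. By Lemma 4(i), the only parts of $\psi-F_p$ that contribute are $\tau\check H_L$ and the bumps of generation greater than $(m-1)^2$. By (5), (7), (13) and (14), the norm in question is at most
$$2^{m^{13}+Cm^{12}}\big(\exp(-2^{L-2})+2^{-(m-1)^{26}/3}\big)\le2^{-m^{15}}.$$

For the root, take $L=\lceil m_0^{1/3}\rceil$ and $w=v_{o^-}*D_{2^{m_0}}\check\beta$. Lemma 5 gives $\|v_{o^-}-w\|_*\le C\exp(-c2^{m_0})$. The function $\hat w(\lambda_o\cdot)$ is supported in $|\omega|\le2^{m_0+1}\eta_{m_0^2}$, which is below $2^{-L}$ and below every $B_l$ with $l<m_0^2$. As before,
$$\|r_o\|_*\le2^{m_0^{13}+Cm_0^{12}}\big(\exp(-c2^{m_0})+\exp(-2^{L-2})+2^{-m_0^{26}/3}\big)\le2^{-m_0^{15}}.\qquad∎$$

For $p\in\Gamma_m$ with $m>m_0$, the linear part of (15) acts on real functions $d\in\mathcal A$ by
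$$T_pd=a_m^{-1}\operatorname{Re}\Big(e^{-i\xi_px}\big(d*D_{\lambda_p}(\psi-F_p)\big)\Big).$$
By (5), $\|T_p\|\le2^{2m^{13}}$. A single step may thus amplify errors greatly, but long products are small.

**Lemma 7.** *Let $p\in\Gamma_m$ and $n=\lfloor\sqrt m\rfloor$, and suppose that $m-n\ge m_0$. Let $p_i\in\Gamma_i$ denote the prefixes of $p$. Then*
$$\|T_{p_m}\cdots T_{p_{m-n+1}}\|\le2^{-m^{15}}.$$

*Proof.* Let $L=\lceil m^{1/3}\rceil$ and $k=m-n+1$. Define $\tilde T_i$ like $T_{p_i}$, with $\psi$ replaced by $\tilde\psi=\psi-\tau\check H_L$. By (7), this changes the product by at most $Cn2^{2nm^{13}}\exp(-2^{L-2})\le2^{-m^{15}}$. It suffices to prove that $\tilde T_m\cdots\tilde T_k=0$.

Write $Y_i$ for the Fourier transform of $\tilde\psi-F_{p_i}$. If $(\tilde T_id)^\wedge(\omega)\ne0$, then there is $\omega'>0$ with
$$|\omega|=|\omega'-\xi_{p_i}|\qquad\text{and}\qquad\hat d(\omega')\,Y_i(\omega'/\lambda_i)\neq0 .$$
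So a nonzero product yields positive numbers $\omega_k,\dots,\omega_m$ with $Y_i(\omega_i/\lambda_i)\ne0$ and $\omega_{i+1}=|\omega_i-\xi_{p_i}|$.

Since $Y_k$ vanishes on $I_{p_k}$, we have $\omega_{k+1}>b_k$. By (F3), it follows that $|\omega_i/\omega_{k+1}-1|\le0.01$ for $k<i\le m$. Each $Y_i$ vanishes outside $[2^{-L},2^L]\cup\bigcup_lB_l$. Hence each of the numbers
$$\log_2\omega_{k+1}-\log_2\lambda_i,\qquad k<i\le m,$$
is within distance $1$ of $[-L,L]\cup\{-l^6:l\in\mathbb N\}$.

These numbers differ by integers and lie in an interval of length $2m^2$. An interval of length $R$ contains at most $R^{1/6}+1$ sixth powers. Therefore $\lambda_{k+1},\dots,\lambda_m$ take at most $Cm^{1/3}$ distinct values. On the other hand, (11) provides a strictly decreasing subsequence of length at least $(n-2)/\ell_m\ge cm^{2/5}$. This is a contradiction for large $m_0$. ∎

**Lemma 8.** *For every $F\in\mathcal K$ and $p\in\Gamma_m$, we have $\|d_p\|_*\le2^{-m^{14}}$.*

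*Proof.* We use induction on $m$. For the root, $|d_o|\le|r_o|$ and Lemma 6 applies.

For $V>0$ and $y\in\mathbb C$,
$$0\le|V+y|-V-\operatorname{Re}y\le\frac{|y|^2}{2V}.$$
Let $m>m_0$. Put $g_{m_0}=d_o$ and $g_i=d_{p_i}-T_{p_i}d_{p_{i-1}}$ for $i>m_0$. The inequality above, (13) and Lemma 6 give, for $i>m_0$,
$$\|g_i\|_*\le2^{-i^{15}}+C\big(2^{2i^{13}}\|d_{p_{i-1}}\|_*+2^{-i^{15}}\big)^2 .$$
Let $n=\lfloor\sqrt m\rfloor$. By the induction hypothesis and the bound on $r_o$, we have $\|g_i\|_*\le2^{-3m^{14}/2}$ whenever $\max(m_0,m-n)\le i\le m$.

Iterate the relation $d_{p_i}=T_{p_i}d_{p_{i-1}}+g_i$ backward from $i=m$, for $n$ steps if $m-n\ge m_0$ and down to the root otherwise. In the first case Lemma 7 bounds the remaining term. In both cases,
$$\|d_p\|_*\le2^{-m^{15}}+(n+1)\,2^{2nm^{13}}\,2^{-3m^{14}/2}\le2^{-m^{14}}.\qquad∎$$

### 4.3. Choice of the Wavelet

We now choose $F$ so that the modified cascade coincides with the true one.

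**Theorem 1.** *For every sufficiently large $m_0$, there is a wavelet $\psi$ as in Lemma 4 such that*
$$\|U[p]\delta\|_2\le2^{-m^{13}/2}\qquad\text{for all } p\in\Gamma_m,\ m\ge m_0 .$$
*In particular, $\mu(E)=0$.*

*Proof.* Given $F\in\mathcal K$ and $p\in\Gamma_m$, define $F_p^\sharp$ by
$$\widehat{F_p^\sharp}(\omega/\lambda_p)=a_m\frac{\hat V_p(\omega-\xi_p)}{\hat v_{p^-}(\omega)}\quad\text{for }\omega\in\lambda_pI_p, \tag{16}$$
and $\widehat{F_p^\sharp}=0$ outside $I_p$.

On $\lambda_pI_p$ we can write $\hat v_{p^-}=h+\hat d$, with $h\ge1$ and $C_0\|d\|_*\le1/2$. For $p\ne o$, take $h=1$ and $d=d_{p^-}$, and use Lemma 8. For $p=o$, take $h=\|\psi\|_1$ and use (10). Thus the real denominator in (16) is at least $1/2$, and
$$D_{\lambda_p}F_p^\sharp=a_m\sum_{j\ge0}(-1)^jh^{-j-1}\,d^{*j}*(e^{i\xi_px}V_p).$$
By (5) and (13), $\|F_p^\sharp\|_*\le a_m2^{Cm^{12}}\le2^{-m^{13}/2}$. Hence $F\mapsto F^\sharp$ maps $\mathcal K$ into itself.

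Each $\mathcal K_p$ is convex. It is compact in $L^1$ by the Arzelà–Ascoli theorem, since its elements have a common compact spectrum and a common integrable majorant. So $\mathcal K$ is convex and compact in the product topology, which is metrizable.

To check continuity, take a convergent sequence in $\mathcal K$. By dominated convergence, the corresponding functions $\hat\psi$ converge pointwise and in $L^1$. The wavelets therefore converge pointwise and, by Lemma 4(ii), in $L^1$. By (15), each $v_p$ converges in $L^1$, so the transforms in (16) converge uniformly. Compactness of $\mathcal K_p$ then gives convergence of $F_p^\sharp$ in $L^1$.

By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point [10, Theorem 5.28]. For a fixed point $F$, (16) reads
$$v_{p^-}*D_{\lambda_p}F_p=a_me^{i\xi_px}V_p .$$
Then (15) becomes $v_p=a_m^{-1}U[\lambda_p]v_{p^-}$. Hence $U[p]\delta=a_{m_0}\cdots a_m\,v_p$, and
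$$\|U[p]\delta\|_2\le Ca_mK_m^{2N}\le2^{-m^{13}/2}.$$
Finally, $\mu(E)\le|\Gamma_m|\,2^{-m^{13}}\to0$ as $m\to\infty$. ∎

**Remark 1:** Lemma 8 absorbs large losses into a quadratic gain, as in the Newton-type schemes of Moser [11]. The fixed point is needed to remove $F_p$ from the operator $T_p$. Otherwise an error could travel through the same bumps as the profiles, and the support argument of Lemma 7 would fail.

## 5. Failure of the convergence conjecture

Let $\psi$ be the wavelet of Theorem 1, and let $E'$ be the set of sequences $(\lambda_i)_{i>m_0}$ that satisfy (11). We first show that an ordinary signal gives these sequences positive energy.

**Lemma 9.** *If $m_0$ is large enough, then $u=|\psi_{\lambda_o}|$ satisfies $\mu_u(E')>0$.*

*Proof.* Restrict to $\lambda_{m_0+1}=1$. The later entries are then distributed according to $\mu_w$, where $w=|u*\psi|$. Young's inequality gives $\|w\|_1+\|w\|_2+\|w'\|_2\le C$. Since $|\hat u(\omega)-\|\psi\|_1|\le C|\omega|/\lambda_o$, we have $|\hat u|\ge1/2$ on $[1,4]$. So the total mass $\|w\|_2^2$ of $\mu_w$ is at least $c$.

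There are three ways to violate (11).

*An entry is too large.* Lemma 3 gives $\int\lambda_i^2\,d\mu_w\le C$. Hence $\mu_w(\lambda_i>2^{i^2})\le C4^{-i^2}$.

*The path does not descend.* Apply the second inequality of Lemma 3 at layer $i+\ell$, and the first at the preceding $\ell-1$ layers. Then apply the third at layer $i$, or use $\|w'\|_2\le C$ if $i=m_0+1$. This yields
$$\mu_w(\lambda_{i+\ell}\ge\lambda_i)\le\int(\lambda_{i+\ell}/\lambda_i)^2\,d\mu_w\le C(3/4)^{\ell}.$$

*An entry is too small.* Suppose that the earlier entries obey the two-sided bounds in (11). There are at most $2^{i^2/4}$ such prefixes $q$, and
$$\|U[q,\lambda]w\|_2^2\le\|U[q]w\|_1^2\,\|\psi_\lambda\|_2^2\le C^i\lambda .$$
So the event $\lambda_i<2^{-i^2}$ contributes at most $2^{i^2/4}C^i2^{-i^2}$.

The total mass of the violations is at most
$$\sum_{i>m_0}\big(C4^{-i^2}+C(3/4)^{\ell_i}+C^i2^{-3i^2/4}\big).$$
This is less than $c$ for large $m_0$. ∎

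**Theorem 2.** *For every $k\in\mathbb N$ there is a Mallat wavelet $\psi$ such that $\psi$ and $\phi$ are smooth with all derivatives $O((1+|x|)^{-k})$, and there is an open dense set $\mathcal O$ of real signals in $L^2(\mathbb R)$, such that for every $f\in\mathcal O$:*

1. *condition (3) fails for every choice of the sets $\Omega_J$;*
2. *$\overline S_Jf$ does not converge in $L^2(\mu)$;*
3. *$\|\overline Sf\|_{L^2(\mu)}<\|f\|_2$.*

*The set $\mathcal O$ contains functions in $C_c^\infty(\mathbb R)$. In particular, Mallat's convergence conjecture is false.*

*Proof.* Take $N\ge3$ with $2N-2\ge k$, and let $\psi$ be given by Theorem 1, with $m_0$ large enough for Lemma 9.

We first find one signal that gives $E$ positive mass. Let $g\ge0$ be an even Schwartz function with compact spectrum and $\int g=1$. Given $R>0$, choose $\Omega$ so large that the support of $\widehat{D_Rg}(\cdot-\Omega)$ lies in $(10\lambda',\infty)$, where $\hat\psi(\cdot/\lambda')$ is smooth and positive. The formula
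$$\hat f_0(\omega)=\frac{\widehat{D_Rg}(|\omega|-\Omega)}{\hat\psi(|\omega|/\lambda')},$$
read as zero where the numerator vanishes, defines a real Schwartz function with $U[\lambda']f_0=D_Rg$. Therefore
$$U[o]f_0=|D_Rg*\psi_{\lambda_o}|\to|\psi_{\lambda_o}|\quad\text{in }L^2\text{ as }R\to\infty .$$
By (4) and Lemma 9, we can fix $R$ so that $\mu_{f_0}(E)=\mu_{U[o]f_0}(E')>0$.

For $l\in\mathbb Z$, let $2^lE$ be the set obtained by multiplying every entry of every path in $E$ by $2^l$. By dilation covariance, $\mu(2^lE)=2^l\mu(E)=0$. Define
$$\mathcal O=\{f\in L^2:\ \mu_f(2^lE)>0\text{ for some }l\in\mathbb Z\}.$$
This set is open by (4), and Lemma 1 gives statements 1–3 for each of its elements.

To prove density, fix $f\in L^2$ and $\epsilon>0$, and put $f_l=2^{l/2}f_0(2^l\cdot)$. Then $\|f_l\|_2=\|f_0\|_2$ and $\mu_{f_l}(2^lE)=\mu_{f_0}(E)$. Every path in $2^lE$ starts with $2^l\lambda'$. Applying (4) after the first layer gives
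$$\mu_{f+\epsilon f_l}(2^lE)^{1/2}\ge\epsilon\,\mu_{f_0}(E)^{1/2}-\|f*\psi_{2^l\lambda'}\|_2 .$$
By (1), the last term tends to zero as $l\to\infty$. Thus $f+\epsilon f_l\in\mathcal O$ for large $l$, and $\mathcal O$ is dense. Being open and nonempty, it meets the dense subspace $C_c^\infty(\mathbb R)$. ∎

**Remark 2:** Every finite window preserves the norm by (2), and every cylinder has positive Dirac measure by (W3). The loss occurs only at infinite depth: for $f\in\mathcal O$, the measure $\mu_f$ is not absolutely continuous with respect to $\mu$.

## 6. Conclusion and Discussion

We have shown that the Littlewood–Paley identity, analyticity, admissibility, a spectrum that is positive almost everywhere on the positive half-line, and any fixed order of polynomial decay do not together guarantee that Mallat's translation-invariant limit preserves energy. The Dirac measure can assign zero mass to a set of paths used by smooth compactly supported signals.

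The result has three limits.

1. The wavelets are built for this purpose. We do not decide the conjecture for any particular standard wavelet, such as the analytic cubic spline used in the experiments of [1].
2. The proof uses a polynomial weight, whose dilates are comparable to one another. It gives every finite order of decay, but it does not produce a Schwartz wavelet.
3. We prove that a positive amount of energy is lost. We give no useful lower bound on the lost fraction.
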